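# How Many Attributes Deter Copying? Sharp Thresholds for Crowdsourcing Gaussian Personal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer consistency schemes for personal data reward a record for resembling the records of similar people. A copy of a friend's record resembles them equally well and costs nothing. We ask how many attributes a record must have before bounded rewards can stop small groups from sharing measurements. We answer this for $n$ agents whose records are Gaussian with known covariance, who hold a vague Gaussian prior on the mean, and who pay a fixed cost to measure a whole record. Against pairs, the threshold is $4\ln n/\ln\ln n$ attributes. Against groups of fixed size $s\ge3$, it is $\kappa_s\ln n$ for an explicit constant $\kappa_s\sim4s^3$. Above the threshold, with $n$ large and at most $n$ attributes, a mechanism without ground truth deters sharing with any fixed reward that exceeds the cost of measuring. Below it, the maximum reward of every mechanism that deters sharing must diverge. For a fixed number $d\ge2$ of attributes, the least maximum reward that deters pairs is $\Theta(n^{2/(d+4)})$.

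## 1 Introduction

A center that buys data from a crowd often cannot check that anything was measured. Peer consistency mechanisms address this by comparing each report with the reports of other agents [Miller *et al.*, 2005], [Radanovic *et al.*, 2016]. The Personalized Peer Truth Serum (PPTS) [Goel and Faltings, 2019] carries the approach to personal data, such as body measurements. It groups agents into Gaussian clusters and rewards a record that is more likely in its own cluster than in the population.

Suppose two agents in one cluster pay for a single measurement and both report it. In a large crowd, one report has a negligible effect on the fitted clusters, so PPTS pays the copy as much as the original. When agents label a common image, this is hard to detect, because honest agents also give identical answers. Personal data is different. Two people should have similar records, but not records that are *too* similar.

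Rejecting duplicates is not enough, since a group can add noise or turn two records into three. A large crowd also contains honest agents who are alike by chance, and the copies can hide among them. Such coincidences become rarer as records get longer. PPTS uses multiple attributes to find an agent's peers. We ask how many attributes are needed to tell her apart from them.

Our results concern Gaussian records with known covariance, groups of fixed size, and rewards in an interval $[0,B]$. The positive results assume a vague prior. The contributions are as follows:

- We propose the *Distinct Records Serum* (DRS). In a large crowd, with a number of attributes above a threshold and at most $n$, it deters sharing for any fixed $B$ above the cost of measuring. Even direct verification could not use a reward below that cost.
- We show that the threshold is **optimal among all mechanisms, including its leading constant**. It has a different order for pairs than for larger groups.
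- For fixed $d\ge2$ and $n\to\infty$, the regime in which PPTS is analyzed, deterring pairs takes $B=\Theta(n^{2/(d+4)})$. Deterring larger groups takes $B=\Omega(\sqrt n)$.
- We extend DRS to a fixed number of unknown clusters with independent, vaguely known means, for $d\le\sqrt n$.

## 2 Related Work

[Jurca and Faltings, 2009] design collusion-resistant payments for binary reports about a common object under a known prior. [Chen *et al.*, 2020] and [Chen *et al.*, 2023] reward data sets without ground truth, the latter for Gaussian samples that may be fabricated. Their guarantees, like the incentive compatibility of PPTS, concern deviations by one agent.

The closest statistical work is on *sample amplification* [Axelrod *et al.*, 2020], [Axelrod *et al.*, 2022]. There, $k$ Gaussian samples in dimension $d$ can be turned into $k+\Theta(k/\sqrt d)$ convincing ones, and no more. A verifier who is handed the batch therefore needs $d$ of order $k^2$ to expose one extra record. Our center is not told who belongs to the group. For $k\ge2$ we show that it needs $\kappa_{k+1}\ln n$ attributes, where $\kappa_{k+1}\sim4k^3$. Our attack in this case modifies the procedure of [Axelrod *et al.*, 2022], which keeps the sample mean and redraws the scatter around it.

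[Arias-Castro *et al.*, 2015] study the detection of a small set of correlated Gaussian variables and find a transition at logarithmic sample size. Their alternative hypothesis is a given family of Gaussian laws. Our group may use any reporting rule, and the mechanism must withhold enough individual rewards. One of our two tests adapts their localized squared-sum statistic. The truncated second moment in one of our lower bounds is a standard device from soft covering [Han and Verdú, 1993].

## 3 Settings

A center collects one report $y_i\in\mathbb R^d$, $d\ge2$, from each of $n$ agents. Agent $i$ can measure her record $X_i\in\mathbb R^d$ at cost $1$. She measures either all attributes or none. A mechanism pays each agent a reward in $[0,B]$ that may depend on all reports. Agents are risk neutral and can transfer money. A *truthful* agent measures and reports $y_i=X_i$.

A coalition of $t$ agents *copies* if only $k<t$ of its members, chosen in advance, measure. It may produce its $t$ reports by any randomized function of these $k$ records. The case $k=0$ is heuristic reporting.

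**Definition 1.** *A mechanism is $s$-copy-proof if the following holds for all $k<t\le s$. When the other agents are truthful, a coalition of $t$ agents that copies from $k$ records gets an expected total reward at least $t-k$ lower than it gets by being truthful.*

The lost reward must thus cover the saved cost. The case $t=1$ shows that $B\ge1$ is always necessary.

### 3.1 Belief Model

Until Section 6 we consider a single cluster. Records are

$$X_i=\mu+Z_i,$$

where the $Z_i\sim\mathcal N(0,I)$ are independent of each other and of $\mu$. The covariance within the cluster is known and has been normalized to $I$. The agents' prior is $\mu\sim\mathcal N(\mu_0,\tau^2I)$. After $k$ measurements, their posterior is Gaussian with covariance $I/(k+\tau^{-2})$.

Our mechanisms use neither $\mu_0$ nor $\tau$, but their guarantees need $\tau$ to be large. Some uncertainty is necessary, since an agent who knew $\mu$ could forge a perfect record. Our lower bounds hold for every prior.

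## 4 Mechanism (DRS)

Fix $s\ge2$ and let $\lambda=\ln d$. To reward agent $i$, the center computes the mean $\hat\mu_i$ of the other $n-1$ reports and sets $w_j=y_j-\hat\mu_i$ for every $j$. The *peers* of $i$ are the agents $j\ne i$ with $\|w_j\|\le\sqrt d+\lambda$.

Agent $i$ receives $B$ if she passes two tests, and $0$ otherwise. The first test is

$$\|w_i\|\le\sqrt d+\lambda. \tag{1}$$

The second requires, for every $1\le k<s$, every set $T$ of $k$ peers and both signs,

$$\left\|\frac{\pm w_i+\sum_{j\in T}w_j}{k+1}\right\|\le\frac{\sqrt d-\lambda}{\sqrt k}. \tag{2}$$

Test (1) is ordinary peer consistency. Test (2) asks that $k+1$ reports together locate the crowd better than $k$ measurements could.

**Example:** Let $d$ be large. The average of three truthful reports lies at distance about $\sqrt{d/3}$ from the crowd mean, well within the limit $(\sqrt d-\lambda)/\sqrt2$. If three reports are built from two records, their average is an estimate of $\mu$ from two samples. Its error is then typically at least $(\sqrt d-O(1))/\sqrt2$, which exceeds the limit.

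## 5 Theoretical Properties

We state the results here and prove them in the appendix. We begin with a single agent who has measured her record.

**Theorem 1.** *Suppose the other agents are truthful and the posterior of agent $i$ is $\mu\sim\mathcal N(X_i,I)$, which is the limit $\tau\to\infty$. Then $y_i=X_i$ is her unique best report in DRS.*

The reason is that the reports that pass form a convex set that is symmetric about $\hat\mu_i$. This is why test (2) uses both signs.

To state the thresholds, define for $k\ge2$

$$\Gamma_k=-\tfrac12\ln\left[\left(1+\tfrac1k\right)\left(1-\tfrac1{k^2}\right)^k\right],\qquad \kappa_{k+1}=\frac{k}{\Gamma_k},$$

and let

$$d_2^*(n)=\frac{4\ln n}{\ln\ln n},\qquad d_s^*(n)=\kappa_s\ln n\quad(s\ge3).$$

With $a=1/k$, expanding the logarithms gives

$$2\Gamma_k=\sum_{j\ge1}\left[\frac{a^{2j}}{2j}+\left(\frac1{j+1}-\frac1{2j+1}\right)a^{2j+1}\right].$$

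Hence $\kappa_s$ is positive and increasing, and $\kappa_s\sim4s^3$. For instance, $\kappa_3=4/\ln(32/27)\approx23.5$.

**Theorem 2.** *Fix $s\ge2$, $\epsilon>0$ and $B>1$. Suppose $(1+\epsilon)d_s^*(n)\le d\le n$ and $\tau^2\ge d$. Then DRS is $s$-copy-proof for all large $n$. When all agents are truthful, each is paid with probability $1-o(1)$, and no deviation of any kind raises the expected reward of a coalition of at most $s$ agents by more than $o(1)$.*

The proof shows that, with high probability, $k$ measurements earn at most $k$ rewards. The threshold is the point beyond which a truthful agent is unlikely to fail test (2) by coincidence.

The next two theorems show that no mechanism has a smaller threshold. Both hold for every prior, and even if the center knows $\mu$.

**Theorem 3.** *For all $n\ge2$ and all $d$, every 2-copy-proof mechanism has*

$$B\ge\frac{(n-1)^{2/(d+4)}}{2\sqrt d}.$$

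*In particular, $B\to\infty$ if $d\le(1-\epsilon)d_2^*(n)$ for a fixed $\epsilon>0$.*

A pair that shares a record must add enough noise to hide among chance neighbors. This noise moves both reports away from the cluster mean. The bound balances the two risks.

**Theorem 4.** *Fix $s\ge3$ and $\epsilon\in(0,1)$. There is $c>0$ such that, for large $n$ and $d\le(1-\epsilon)d_s^*(n)$, every $s$-copy-proof mechanism has $B\ge n^c$. If $d$ is fixed, then $B=\Omega(\sqrt n)$.*

Larger groups escape the pair's dilemma. The average of two or more records is closer to $\mu$ than a single record is. They can therefore add substantial noise and still give each report exactly the truthful distribution.

Finally, the exponent in Theorem 3 is exact.

**Theorem 5.** *Fix $d\ge2$ and suppose $\tau^2\ge n$. For large $n$ there is a 2-copy-proof mechanism with $B=O(n^{2/(d+4)})$. It also has the property in Theorem 1.*

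This mechanism compares the number of reports near an agent's report with the number near its mirror image through $\hat\mu_i$. Unlike Theorem 2, Theorem 5 makes no claim about pairs that measure twice and then misreport.

## 6 Clusters Approximation

Now let there be a fixed number $K$ of clusters. Each agent independently belongs to cluster $l$ with a fixed probability $\alpha_l>0$, and her record is then $\mu_l+Z_i$. The means $\mu_l$ are independent draws from $\mathcal N(\mu_0,\tau^2I)$. Agents may know their labels. The center knows neither the labels, nor $K$, nor the $\alpha_l$.

Let $R=\sqrt d+2\sqrt{\ln n}$. The center links two reports whenever their distance is at most $2R$. It runs DRS separately on each connected component with more than $s$ reports, and pays nothing in the other components.

**Theorem 6.** *Fix $s\ge2$, $\epsilon>0$ and $B>1$. If $(1+\epsilon)d_s^*(n)\le d\le\sqrt n$ and $\tau^2\ge d$, this mechanism satisfies the conclusions of Theorem 2.*

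Under a vague prior the clusters are far apart, so finding them is easy. The theorem says that a coalition also cannot profit by moving between clusters or inventing one. Since $K=1$ is allowed, the threshold remains optimal for mechanisms that must work for every $K$.

## 7 Conclusions

In the Gaussian model with a vague prior, the cost of deterring copies depends on the length of a record relative to the logarithm of the crowd size. Above a sharp threshold, deterrence costs essentially no more than the measurement itself. Below it, a large crowd hides the copies from every mechanism with a fixed maximum reward.

The positive results are asymptotic, and DRS examines up to order $n^s$ groups. We have not determined whether the $\sqrt n$ bound in Theorem 4 is tight. Growing coalitions, unknown covariances and agents who measure only some attributes are also left open.

## References

[Anderson, 1955] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the AMS*, 6:170–176, 1955.

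[Arias-Castro *et al.*, 2015] Ery Arias-Castro, Sébastien Bubeck, and Gábor Lugosi. Detecting positive correlations in a multivariate sample. *Bernoulli*, 21(1):209–241, 2015.

[Axelrod *et al.*, 2020] Brian Axelrod, Shivam Garg, Vatsal Sharan, and Gregory Valiant. Sample amplification: Increasing dataset size even when learning is impossible. In *ICML*, 2020.

[Axelrod *et al.*, 2022] Brian Axelrod, Shivam Garg, Yanjun Han, Vatsal Sharan, and Gregory Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315, 2022.

[Chen *et al.*, 2020] Yiling Chen, Yiheng Shen, and Shuran Zheng. Truthful data acquisition via peer prediction. In *NeurIPS*, 2020.

[Chen *et al.*, 2023] Yiding Chen, Xiaojin Zhu, and Kirthevasan Kandasamy. Mechanism design for collaborative normal mean estimation. In *NeurIPS*, 2023.

[Gebelein, 1941] Hans Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *ZAMM*, 21:364–379, 1941.

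[Goel and Faltings, 2019] Naman Goel and Boi Faltings. Personalized peer truth serum for eliciting multi-attribute personal data. In *UAI*, 2019. Also circulated with "crowdsourcing" in place of "eliciting".

[Han and Verdú, 1993] Te Sun Han and Sergio Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39(3):752–772, 1993.

[Jurca and Faltings, 2009] Radu Jurca and Boi Faltings. Mechanisms for making crowds truthful. *Journal of Artificial Intelligence Research*, 34:209–253, 2009.

[Miller *et al.*, 2005] Nolan Miller, Paul Resnick, and Richard Zeckhauser. Eliciting informative feedback: The peer-prediction method. *Management Science*, 51(9):1359–1373, 2005.

[Prékopa, 1973] András Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

[Radanovic *et al.*, 2016] Goran Radanovic, Boi Faltings, and Radu Jurca. Incentives for effort in crowdsourcing using the peer truth serum. *ACM TIST*, 7(4):48, 2016.

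## Appendix: Proofs

Throughout, $Z$ denotes a standard Gaussian vector in $\mathbb R^d$. We use three standard facts.

**(F1) Chernoff bounds.** Let $H(v)=v-1-\ln v$. Then $e^{-mH(v)/2}$ bounds $\Pr[\chi^2_m\ge vm]$ for $v\ge1$, and $\Pr[\chi_m^2\le vm]$ for $v\le1$. Since $H(q^2)\ge(q-1)^2$, both $\Pr[\|Z\|\ge\sqrt d+u]$ and $\Pr[\|Z\|\le\sqrt d-u]$ are at most $e^{-u^2/2}$ for $u\ge0$.

**(F2)** [Anderson, 1955], [Prékopa, 1973]. Let $G$ be a centered Gaussian vector and let $C$ be convex and symmetric about $0$. Then $a\mapsto\Pr[a+G\in C]$ is even and log-concave, and so is maximal at $a=0$.

**(F3)** [Gebelein, 1941]. Let $e,e'$ be centered jointly Gaussian vectors with covariances $vI$ and cross-covariance $\rho vI$. If $\mathbb E\phi(e)=0$, then $|\mathbb E\phi(e)\phi(e')|\le|\rho|\,\mathbb E\phi(e)^2$.

### A.1 Proof of Theorem 1

The residuals $(w_j)_{j\ne i}$ do not depend on $y_i$ and are independent of $\hat\mu_i$. Condition on them. The values of $w_i$ that satisfy (1) and (2) form a compact, convex, symmetric set $C$. Under the agent's posterior, $w_i=a+G$, where $a=y_i-X_i$ and $G\sim\mathcal N(0,\frac n{n-1}I)$. By (F2), $\varphi(a)=\Pr[a+G\in C]$ is maximal at $0$.

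Suppose $C$ has positive volume. By log-concavity, a second maximizer would make $\varphi$ a positive constant on a segment. Since $\varphi$ is real-analytic, it would be constant on the whole line through that segment. This is impossible, because $\varphi$ vanishes at infinity.

Finally, $C$ contains a neighborhood of $0$ whenever all residuals are small enough, and this event has positive probability. ∎

### A.2 Proof of Theorem 2

**Lemma 1.** *Suppose $d\le n$, $\tau^2\ge d$, and $d$ is large in terms of $s$. If $t\le s$ agents copy from $k$ records and the others are truthful, then more than $k$ of the $t$ agents are paid with probability at most $2^se^{-\lambda^2/8}$.*

*Proof.* Condition on the coalition's records and reports. Then $\mu$ is Gaussian with covariance $I/(k+\tau^{-2})$. For a member $i$, the vector $\hat\mu_i$ is a constant plus $\frac{n-t}{n-1}$ times the mean of the outsiders' records. It is therefore Gaussian with covariance $\sigma^2I$, where

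$$\sigma\ge(1-s/d)(k+1/d)^{-1/2}.$$

Fix a set $S'$ of $k+1$ members and some $i\in S'$. By a union bound, it suffices to show that all of $S'$ is paid with probability at most $e^{-\lambda^2/8}$.

If $k=0$, then $\sigma\ge\sqrt d/2$. By (F2) and (F1), test (1) holds with probability at most $\Pr[\|Z\|\le4]\le e^{-\lambda^2/8}$.

Let $k\ge1$ and suppose all of $S'$ is paid. The identity

$$y_j-\hat\mu_i=\tfrac{n-1}{n}(y_j-\hat\mu_j)+\tfrac1n(y_i-\hat\mu_i)$$

and test (1) show that every other $j\in S'$ is a peer of $i$. Let $\bar y$ be the mean of the reports in $S'$, which is fixed by the conditioning. Test (2) gives $\|\bar y-\hat\mu_i\|\le(\sqrt d-\lambda)/\sqrt k$. Since $\sigma\sqrt k\ge1-O(1/d)$, (F2) and (F1) bound the probability of this event by $\Pr[\|Z\|\le\sqrt d-\lambda/2]\le e^{-\lambda^2/8}$. ∎

**Lemma 2.** *If $(1+\epsilon)d_s^*(n)\le d\le n$ and all agents are truthful, then each is paid with probability $1-o(1)$.*

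*Proof.* We have $w_j=Z_j-\bar Z$, where $\bar Z$ is the mean of the $Z_j$ with $j\ne i$. By (F1), with probability $1-o(1)$ both $\|\bar Z\|\le2$ and $\|Z_i\|\le\sqrt d+\lambda-2$. Assume this, so that (1) holds.

Put $\eta=(\lambda+2\sqrt s)/\sqrt d$. Suppose (2) fails for some sign and some $T$ of size $k$. Then the $k+1$ vectors $\pm Z_i$ and $(Z_j)_{j\in T}$ have norms at most $(1+\eta)\sqrt d$, and their mean has norm at least $(1-\eta)\sqrt{d/k}$.

Let $U$ be $k+1$ times the squared norm of this mean. Let $V$ be the sum of the $k+1$ squared norms minus $U$. For a fixed $T$ and sign, and without conditioning, $U\sim\chi_d^2$ and $V\sim\chi^2_{kd}$ are independent. Failure implies

$$\frac Ud\ge\left(1+\tfrac1k\right)(1-\eta)^2,\qquad \frac Vd\le(k+1)(1+\eta)^2-\left(1+\tfrac1k\right)(1-\eta)^2. \tag{3}$$

There are at most $2n^k$ choices of $T$ and sign, so it suffices to show that (3) has probability $o(n^{-k})$.

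For $k=1$, (3) gives $V\le8\eta d$. By (F1), this has probability at most

$$(8e\eta)^{d/2}=\exp\left(-\left(\tfrac14-o(1)\right)d\ln d\right).$$

This is $o(1/n)$, because $d\ge(1+\epsilon)d_2^*(n)$ for large $n$.

For $k\ge2$, let $u=1+1/k$ and $v=1-1/k^2$. Then (3) gives $U\ge(u-o(1))d$ and $V\le(v+o(1))kd$. Since $u+kv=k+1$, we have $H(u)+kH(v)=-\ln(uv^k)=2\Gamma_k$. By (F1), the probability is at most $e^{-d(\Gamma_k-o(1))}$. This is $o(n^{-k})$, because $d\ge(1+\epsilon)\kappa_{k+1}\ln n$. ∎

To finish, let $\delta=o(1)$ bound the failure probabilities in both lemmas. A truthful coalition of size $t$ expects at least $Bt(1-\delta)$. By copying from $k$ records it expects at most $B(k+t\delta)$. The difference is at least $B(1-2s\delta)(t-k)$, which exceeds $t-k$ for large $n$. No strategy earns more than $Bt$, so no deviation gains more than $Bs\delta$. ∎

### A.3 Proof of Theorem 3

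The following lemma is used for both lower bounds.

**Lemma 3.** *Suppose $t$ agents can use $t-1$ records to produce reports whose errors $y_j-\mu$ are jointly independent of $\mu$. Suppose these errors have a density $\ell$, symmetric in its $t$ arguments, with respect to $t$ independent copies of $Z$. Let*

$$L=\binom{n-1}{t-1}^{-1}\sum_{T\subseteq\{2,\dots,n\},\ |T|=t-1}\ell(Z_1,Z_T).$$

*Then every $t$-copy-proof mechanism has $B\ge2/(t\,\mathbb E|L-1|)$.*

*Proof.* Let a uniformly random coalition $S$ of size $t$ use this strategy. Condition on $\mu$ and on $i\in S$. Up to renaming agents, the reports have density $L$ with respect to truthful reports. The expected reward of $i$ therefore falls by at most $\frac B2\mathbb E|L-1|$.

Multiply by $\Pr[i\in S]=t/n$, sum over $i$, and average over $\mu$. The average coalition loses at most $\frac{tB}2\mathbb E|L-1|$, whereas every coalition must lose at least $1$. ∎

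Let $\sigma=(n-1)^{-1/(d+4)}$. We must show $B\ge1/(2\sigma^2\sqrt d)$. Since $B\ge1$, we may assume $\sigma^2\le1/2$.

The pair measures one record $X$, draws $\xi\sim\mathcal N(0,I)$, and reports $X\pm\sigma\xi$. Let $p$ be the standard Gaussian density. The first error has the density $p'$ of $\mathcal N(0,(1+\sigma^2)I)$. Given that it equals $a$, the second error has the density $q_a$ of $\mathcal N(\rho a,\nu I)$, where

$$\rho=\frac{1-\sigma^2}{1+\sigma^2},\qquad\nu=\frac{4\sigma^2}{1+\sigma^2},\qquad 2-\nu=2\rho.$$

Given $Z_1=a$, the variable $L$ is $p'(a)/p(a)$ times an average of $n-1$ independent variables $q_a(Z_j)/p(Z_j)$, each with mean $1$. By the triangle and Cauchy–Schwarz inequalities,

$$\mathbb E|L-1|\le\int|p'-p|+\frac1{\sqrt{n-1}}\int p'(a)\left(\int\frac{q_a^2}{p}\right)^{1/2}da. \tag{4}$$

By Pinsker's inequality, the first term is at most $\sqrt{d(\sigma^2-\ln(1+\sigma^2))}\le\sigma^2\sqrt{d/2}$.

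For the second term, Gaussian integration gives $\int q_a^2/p=(2\rho\nu)^{-d/2}e^{\rho\|a\|^2/2}$. The outer integral in (4) thus equals

$$(2\rho\nu)^{-d/4}\left(\frac{1+\sigma^2}2\right)^{-d/2}=\left(2\sigma^2(1-\sigma^2)\right)^{-d/4}\le\sigma^{-d/2}.$$

Since $\sigma^{-d/2}/\sqrt{n-1}=\sigma^2$, we obtain $\mathbb E|L-1|\le2\sigma^2\sqrt d$. Lemma 3 gives the bound.

The bound decreases in $d$. At $d=(1-\epsilon)d_2^*(n)$ it is at least $(\ln n)^{\epsilon/2-o(1)}$, which diverges. ∎

### A.4 Proof of Theorem 4

**The strategy.** Let $k=s-1$ and $\rho=1/k^2$. The coalition measures $k$ records, with mean $\bar X$. It draws independent standard Gaussian vectors $\xi_1,\dots,\xi_s$, with mean $\bar\xi$, and reports

$$y_j=\bar X+\sqrt{1-\rho}\,(\xi_j-\bar\xi).$$

The errors are independent across attributes. In each attribute, they have variance $\frac1k+(1-\rho)\frac k{k+1}=1$ and pairwise covariance $\frac1k-\frac{1-\rho}{k+1}=\rho$. Call their joint law $Q$.

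For a set $A\subseteq\{2,\dots,n\}$ of size $j\le k$, let $\ell_A$ be the density of $j+1$ of these errors with respect to independent standard Gaussians, evaluated at $(Z_1,Z_A)$. Then $\ell_\emptyset=1$, and $\mathbb E[\ell_T\mid Z_1,Z_A]=\ell_A$ for $A\subseteq T$. The variable $L$ of Lemma 3 is the average of $\ell_T$ over $|T|=k$.

**Truncation.** When its arguments are drawn from $Q$, $\ln\ell_A$ is a sum of $d$ independent, identically distributed quadratic polynomials in Gaussian variables. Each has a finite moment generating function near zero. Its mean is the relative entropy

$$J_j=-\tfrac12\ln\left[(1+j\rho)(1-\rho)^j\right],$$

which is positive for $j\ge1$. The function $j\mapsto J_j$ is convex, with $J_0=0$ and $J_k=\Gamma_k$. Hence $dJ_j\le dj/\kappa_s\le(1-\epsilon)j\ln n$.

Choose $\theta>0$ so small that, for each $1\le j\le k$, the log moment generating function of one summand at $\theta$ is at most $\theta(1+\epsilon/2)J_j$. Markov's inequality gives

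$$Q\left[\ell_A>n^{j-\epsilon/4}\right]\le n^{\theta(1-\epsilon/2)j-\theta(j-\epsilon/4)}\le n^{-\theta\epsilon/4}.$$

Let $\tilde\ell_T=\ell_T$ if $\ell_A\le n^{|A|-\epsilon/4}$ for every nonempty $A\subseteq T$, and let $\tilde\ell_T=0$ otherwise. Let $\tilde L$ be the average of the $\tilde\ell_T$. Then $\tilde L\le L$ and $\mathbb E(L-\tilde L)\le2^kn^{-\theta\epsilon/4}$. Since $\mathbb E[L\mid Z_1]=1$,

$$\mathbb E|L-1|\le2\,\mathbb E(L-\tilde L)+\left(\mathbb E\operatorname{Var}(\tilde L\mid Z_1)\right)^{1/2}. \tag{5}$$

**Variance.** If $T$ and $T'$ are disjoint, then $\tilde\ell_T$ and $\tilde\ell_{T'}$ are independent given $Z_1$. If $T\cap T'=A\ne\emptyset$, they are independent given $(Z_1,Z_A)$, and each has conditional mean at most $\min(\ell_A,n^{|A|-\epsilon/4})$. In that case $\mathbb E\tilde\ell_T\tilde\ell_{T'}\le n^{|A|-\epsilon/4}$.

The fraction of pairs $(T,T')$ with $|T\cap T'|=j$ is $O(n^{-j})$. The expected conditional variance in (5) is therefore $O(n^{-\epsilon/4})$. Lemma 3 now gives the first claim.

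**Fixed $d$.** The eigenvalues of the covariance of $Q$ are $1+1/k$ and $1-\rho$. Both lie in $(0,2)$, so $\mathbb E\ell_T^2$ is a finite constant. Disjoint pairs have $\mathbb E\ell_T\ell_{T'}=1$, and only a fraction $O(1/n)$ of pairs intersect. Hence $\mathbb E(L-1)^2=O(1/n)$, and Lemma 3 gives $B=\Omega(\sqrt n)$. ∎

### A.5 Proof of Theorem 5

Constants in this proof may depend on $d$. Let $h=n^{-1/(d+4)}$, so that $nh^d=h^{-4}$. Let $\psi(u)$ equal $1$ for $\|u\|\le h$, equal $0$ for $\|u\|\ge2h$, and be linear in $\|u\|$ in between. With $w_j$ as in Section 4, give agent $i$ the score

$$e^{-\|w_i\|^2/2}+\beta\,(1-\sin\theta D_i),\qquad D_i=\sum_{j\ne i}\left[\psi(w_j-w_i)-\psi(w_j+w_i)\right].$$

Here $\theta=\gamma h^2$, and $\beta,\gamma\in(0,1)$ are small constants chosen below. Scores lie in $[0,3]$. We show that copying lowers the expected total score by $\Omega(h^2)$. Paying a large constant times $h^{-2}$ times the score then proves the theorem. We use the formula

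$$\mathbb Ee^{-\|a+\sigma Z\|^2/2}=(1+\sigma^2)^{-d/2}e^{-\|a\|^2/(2+2\sigma^2)}. \tag{6}$$

**Truthful peers.** If the other agents are truthful, their residuals are independent of $w_i$. Negating all of them preserves their law and negates $D_i$. The sine therefore has mean zero whatever $i$ reports. By (6), the property in Theorem 1 holds, and the truthful expected score is $2^{-d/2}+\beta+O(1/n)$.

**No measurement.** If no member of the coalition measures, then $\tau^2\ge n$ and (6) show that each member expects at most $2\beta+o(1)$. This is a constant loss if $\beta<2^{-d/2}$.

**One measurement.** Let agents $1$ and $2$ share a record. Condition on the record and on their reports, and translate so that the posterior mean of $\mu$ is $0$. The mean $G$ of the other $n-2$ records is then $\mathcal N(0,(1+O(1/n))I)$. It is independent of the residuals $e_j=X_j-G$, $j\ge3$. Moreover,

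$$\hat\mu_1=G+\Delta,\qquad\Delta=\frac{y_2-G}{n-1}.$$

Let $M=\max(\|y_1\|,\|y_2\|)$. For one of the two agents, $w_i$ has a mean of norm at least $M/2$. By (6), the two exponential terms together lose at least $c\min(1,M^2)-O(1/n)$, for a constant $c>0$. The sine terms gain at most $2\beta$. Taking $\beta\le c/4$ settles the case $M\ge1$.

Now let $M<1$. Put $\phi(u)=\psi(u-w_1)-\psi(u+w_1)$, and write $D_1=b+D+D'$, where

$$b=\psi(y_2-y_1),\qquad D=\sum_{j\ge3}\phi(e_j),$$

$$D'=-\psi(y_1+y_2-2\hat\mu_1)+\sum_{j\ge3}\left[\phi(e_j-\Delta)-\phi(e_j)\right].$$

We first bound $D'$. Its first term has expected size $O(h^d)$, since $\hat\mu_1$ has bounded density. Given $G$, each summand has size at most $2\|\Delta\|/h$. It vanishes unless $e_j$ lies in one of four balls of radius $2h$, which has probability $O(h^d)$. Since $\mathbb E\|\Delta\|=O(1/n)$ and $d\ge2$, we get $\mathbb E|D'|=O(h^{d-1})=O(h)$.

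Next consider $D$. Given $G$, the function $\phi$ is fixed and odd, so $D$ is symmetric and $\mathbb E\phi(e_j)=0$. Also $\mathbb E\phi(e_j)^2=O(h^d)$, and distinct residuals have correlation $-1/(n-3)$. By (F3), $\mathbb ED^2=O(nh^d)=O(h^{-4})$. For small $\gamma$, we thus have $\mathbb E\cos\theta D\ge1-\theta^2\mathbb ED^2/2\ge1/2$. Consequently,

$$\mathbb E\sin\theta D_1\ge\sin(\theta b)\,\mathbb E\cos\theta D-\theta\,\mathbb E|D'|\ge\tfrac12\sin(\theta b)-O(h^3).$$

The same holds for agent $2$. The total loss is therefore at least

$$cM^2+\beta\sin(\theta b)-O(h^3).$$

The first two terms are nonnegative. If $M\ge h/2$, the first is $\Omega(h^2)$. Otherwise $b=1$, and the second is $\Omega(h^2)$. ∎

### A.6 Proof of Theorem 6

Fix a coalition $S$ with $|S|\le s$. With probability $1-o(1)$, the following all hold:

- Each cluster $l$ has at least $\alpha_ln/2$ agents outside $S$. This exceeds $d$ for large $n$.
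- Every $\|Z_j\|$ is at most $R$, by (F1) and a union bound.
- Any two cluster means are at distance at least $d$, by (F1) and $\tau^2\ge d$. This exceeds $(2s+4)R$, since $R=o(d)$.

The outsiders in one cluster are then all linked to each other. No path through at most $s$ coalition reports can join outsiders from different clusters. Hence each component with more than $s$ reports consists of the outsiders of one cluster together with a subset of $S$.

If all agents are truthful, the components are the clusters, and Lemma 2 applies to each of them.

If $S$ copies from $k$ records, condition on all labels, and let $k_l$ be the number of its records that come from cluster $l$. Given also the coalition's records and reports, $\mu_l$ is Gaussian with covariance $I/(k_l+\tau^{-2})$, independently of the outsiders' noise. This is all that the proof of Lemma 1 uses about the coalition's information.

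Apply that lemma to the outsiders of cluster $l$ together with each fixed subset of $S$ of size greater than $k_l$. There are at most $K2^s$ choices of cluster and subset. By a union bound, with probability $1-o(1)$ at most $k_l$ members are paid in the component of cluster $l$, for every $l$. At most $\sum_lk_l=k$ members are then paid in total. The last paragraph of A.2 completes the proof. ∎
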